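# ON MINIMAX RATES OF EMPIRICAL BAYES SEQUENTIAL TESTS IN A DISCRETE EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

**Keywords and phrases:** Bayes stopping rule, empirical Bayes, linear error loss, minimax regret, sequential test.

## Abstract

We study empirical Bayes tests whose component problem is sequential, with linear error loss, cost $c$ per observation and horizon $K\le\infty$. Regret is measured against the Bayes sequential test itself, uniformly over all priors. For a class of discrete exponential families including the Poisson and negative binomial, a test is constructed whose regret after $n$ components has the optimal order $n^{-1/2}$ for every horizon. For untruncated Poisson tests, the minimax total regret is $\min(n^{1/2},c^{1/3}n^{2/3})$ up to logarithmic factors, uniformly in $n$ and $c\le1$. These rates require learning from the later stages of sampling. If only first-stage data are kept, the Poisson minimax regret is $n^{-1/K+o(1)}$ for $2\le K<\infty$, and it decays like $\exp(-\text{const}\sqrt{\log n})$ for $K=\infty$.

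## 1. Introduction

In the empirical Bayes problem of Robbins (1956), a statistician meets the same decision problem repeatedly and tries to do as well as one who knows the prior. For tests with a fixed sample size in discrete exponential families, rates were obtained by Johns and Van Ryzin (1971) and Liang (1988). Components with a variable sample size were considered by Laippala (1979), Gilliland and Karunamuni (1988) and Karunamuni (1988, 1990). Liang (1998) pointed out that Karunamuni's benchmarks are substitutes for the Bayes sequential procedure, such as one-step look-ahead rules. He attained the Bayes risk itself for two stages, at an exponential rate depending on the prior. He used only the first observation of each past component, and weighted the loss so that the risk can be estimated directly from these data.

In this article we ask how fast the Bayes sequential test can be learned when the horizon is arbitrary, the linear loss is unweighted and nothing is known about the prior. There are three results.

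1. Regret of order $n^{-1/2}$ is attainable in every component, for all priors and all horizons, with every observation paid for. This order is optimal (Theorem 4.1).
2. For untruncated Poisson tests with a small cost, the minimax total regret changes from $c^{1/3}n^{2/3}$ to $n^{1/2}$ at $n=c^{-2}$, up to logarithms (Theorem 5.1).
3. With first-stage data alone, the Poisson rate is $n^{-1/K+o(1)}$ for $K\ge2$ stages, and is slower than every power of $n$ for untruncated tests (Theorem 6.1).

We know of no earlier minimax rates for this problem. You (2026) chooses a one-shot Gaussian design from given past studies, with regret $n^{-1/2+\epsilon}$ for priors of bounded support. Adusumilli, Gu and Tao (2026) study estimation after adaptive experiments. Chen and Al Kontar (2025) show that learning a general sequential testing policy costs total regret $n^{2/3}$, because the terminal loss is not observed. Inequality (2.8) below removes that obstacle in our model.

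Several tools are borrowed. The logarithmic barrier of Section 3 adapts exploration schemes of Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Section 5 uses a standard method for linear bandits. Section 6 connects the problem with the extrapolation of Good and Toulmin (1956), whose minimax exponent Polyanskiy and Wu (2019) found by the three-lines theorem. Laguerre and Chebyshev polynomials were used in related lower bounds by Jana, Polyanskiy and Wu (2020) and Wu and Yang (2019).

Section 2 treats the component problem. The empirical Bayes test is constructed in Section 3 and analyzed in Section 4. Sections 5 and 6 deal with small costs and with first-stage data. Auxiliary lemmas are proved in Section 7, and Section 8 gives examples. The letters $C$ and $\gamma$ denote positive constants which may change from line to line and never depend on $n$ or on the prior.

## 2. Sequential Tests

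### 2.1. The Component Problem

Let $\Theta$ have an arbitrary prior $G$ on $(0,Q)$. Given $\Theta=\theta$, let $X_1,X_2,\ldots$ be iid with
$$f(x|\theta)=a(x)\beta(\theta)\theta^x,\qquad x=0,1,\ldots,$$
where $a(x)>0$. We assume that, for some $a_0>0$ and $p\ge0$,
$$a(x-1)/a(x)\le a_0x^p,\qquad x\ge1.\tag{2.1}$$
We test $H_0:\theta\ge\theta_0$ against $H_1:\theta<\theta_0$, where $0<\theta_0<Q$. Accepting $H_0$ costs $(\theta_0-\theta)^+$, rejecting it costs $(\theta-\theta_0)^+$, and each observation costs $c>0$.

A test $\delta$ consists of a stopping time $N$ with $1\le N\le K$ and the indicator $J$ of rejection. Randomized tests are mixtures of nonrandomized ones. Write $R(\theta,\delta)$ for the risk, $R(G,\delta)$ for the Bayes risk, and
$$D(\delta)=D(G,\delta)=R(G,\delta)-\inf_{\delta'}R(G,\delta')$$
for the regret. We have $R(G,\delta)=\rho(\delta)+c+E(\theta_0-\Theta)^+$, where
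$$\rho(\delta)=E[c(N-1)+(\Theta-\theta_0)J]\ge-\theta_0.\tag{2.2}$$
Put $S_k=X_1+\cdots+X_k$. A *state* is a pair $z=(k,s)$ with $k\ge1$ and $s\ge0$, and $|z|=k+s$.

### 2.2. Tests with Small Regret

Fix $\theta^*\in(\theta_0,Q)$. By Chernoff's bound and stochastic monotonicity, there is an integer $\kappa\ge1$ such that
$$P_\theta(S_k\ge s)\le e^{-\gamma(k+s)}\quad\text{for }\theta\le\theta^*,\ s\ge\kappa k.\tag{2.3}$$
Let $\mathcal D(T,U)$ be the class of tests which have $N\le\min(T,K)$ and accept as soon as $S_k\ge U$. It has finitely many nonrandomized members. Put $\mathcal D_T=\mathcal D(T,\kappa T)$. Let $F_z$ be the event that $N\ge k$, $S_k=s$, and the test does not accept at stage $k$.

**Lemma 2.1.** There are constants $C,\gamma_0>0$, not depending on $K$, such that

(a) every test of finite regret satisfies $P(F_z)+E[\Theta J;F_z]\le C\{e^{-\gamma_0|z|}+D(\delta)\}$;

(b) $\min_{\mathcal D(T,U)}D\le Ce^{-\gamma_0T}I\{T<K\}+\theta_0P_{\theta_0}(S_T\ge U)$, and $\min_{\mathcal D_T}D\le Ce^{-\gamma_0T}$.

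**Proof:** (a) Let $F\subset\{N\ge k\}$ be an event determined at stage $k$. Comparing $\delta$ with the test that instead accepts at stage $k$ on $F$ gives
$$E[c(N-k)+(\Theta-\theta_0)J;F]\le D(\delta).\tag{2.4}$$
Take $F=\{N>k\}$ and put $v_k=cE(N-k)^+-D(\delta)$. Then
$$v_{k+1}\le v_k\le\theta_0P(N>k)=(\theta_0/c)(v_k-v_{k+1}).$$
Hence $v_k\le\theta_0(1+c/\theta_0)^{1-k}$, and
$$cP(N>k)\le\theta_0(1+c/\theta_0)^{1-k}+D(\delta).\tag{2.5}$$
This bounds $P(F_z)$ when $s<\kappa k$.

When $s\ge\kappa k$, take $F=F_z$. The integrand in (2.4) is at least $\min(c,\theta^*-\theta_0)$ if $\Theta>\theta^*$, and at least $-\theta_0$ otherwise. So (2.3) gives the bound on $P(F_z)$. In both cases, (2.4) also gives $E[\Theta J;F_z]\le\theta_0P(F_z)+D(\delta)$.

(b) Take a test of arbitrarily small regret. Make it accept as soon as $S_k\ge U$, and also at stage $T$ if it would continue. The loss increases by at most $\theta_0$, and only when $\Theta<\theta_0$ and either $N>T$ or $S_T\ge U$. Apply (2.5) and (2.3). □

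### 2.3. Alternative Form of the Bayes Risk

Let $q(z)=P(S_k=s)$, and let $a_k$ be the $k$-fold convolution of $a$. Define
$$A_\delta(z)=P(N\ge k\mid S_k=s),\qquad A^{\rm c}_\delta(z)=P(N>k\mid S_k=s),$$
$$A^{\rm r}_\delta(z)=P(N=k,J=1\mid S_k=s).$$
By sufficiency, these three quantities do not depend on $G$. Robbins' identity gives $E[\Theta;S_k=s-1]=q(k,s)a_k(s-1)/a_k(s)$. Thus, for $\delta\in\mathcal D(T,U)$,
$$\rho(\delta)=\sum_zw_\delta(z)q(z),\tag{2.6}$$
$$w_\delta(z)=cA^{\rm c}_\delta(z)-\theta_0A^{\rm r}_\delta(z)+\frac{a_k(s-1)}{a_k(s)}A^{\rm r}_\delta(k,s-1),\tag{2.7}$$
where the last term is zero if $s=0$. Let $W_\delta(z)$ be (2.7) with $+\theta_0$ in place of $-\theta_0$, so that $|w_\delta|\le W_\delta$. It vanishes unless $k\le\min(T,K)$ and $s\le U$. All these quantities are linear under mixing of tests.

**Lemma 2.2.** Put $h_z=(c+\theta_0+a_0)|z|^p$. There is $C_1\ge1$, not depending on $K,T,U$, such that every $\delta\in\mathcal D(T,U)$ satisfies
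$$W_\delta(z)\le h_zA_\delta(z),\tag{2.8}$$
$$W_\delta(z)q(z)\le C_1\{e^{-\gamma_0|z|}+D(\delta)\}.\tag{2.9}$$

**Proof:** We have
$$a_k(s)A_\delta(k,s)=\sum_{x_1+\cdots+x_k=s}a(x_1)\cdots a(x_k)\,P(N\ge k\mid x_1,\ldots,x_{k-1}).$$
The last factor is unchanged when $x_k$ is increased by one. So (2.1) gives $a_k(s-1)A_\delta(k,s-1)\le a_0s^pa_k(s)A_\delta(k,s)$, and (2.8) follows. Also
$$W_\delta(z)q(z)\le(c+\theta_0)P(F_z)+E[\Theta J;F_{(k,s-1)}],$$
so (2.9) follows from Lemma 2.1(a). □

By (2.8), a test visits every state needed to estimate its own risk. By (2.9), it can put substantial weight on remote states only by incurring regret.

## 3. Construction of Empirical Bayes Sequential Test

### 3.1. Empirical Bayes Framework

The components are independent copies of $(\Theta,X_1,X_2,\ldots)$. A procedure chooses the test for component $n+1$ from the observations actually taken in the first $n$ components. Let $D_n(G)$ be the expected regret of that test. The minimax total regret is
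$$\mathcal T_n=\inf_{\text{procedures}}\ \sup_G\ \sum_{i=0}^{n-1}D_i(G).$$

### 3.2. Estimation of $q$ and $\rho$

Divide the components into consecutive blocks of sizes $2^j$, $j=1,2,\ldots$. Put
$$\lambda_j=2^{-j/2},\qquad\epsilon_j=\frac{\lambda_j}{2j^2},\qquad Z_j=\{(k,s):k\le\min(j^2,K),\ s\le\kappa j^2\}.$$
A test $\delta_j$ is chosen before block $j$. In each component of the block, independently, we use $\delta_j$ with probability $1-\epsilon_j$. Otherwise we take $\min(j^2,K)$ observations and accept.

For $z\in Z_j$, put $A_j(z)=(1-\epsilon_j)A_{\delta_j}(z)+\epsilon_j$. Let $Y_j(z)$ count the components of the block with $N\ge k$ and $S_k=s$. Given the earlier blocks, $Y_j(z)$ is binomial with parameters $2^j$ and $A_j(z)q(z)$. Define
$$\hat q_j(z)=\frac{Y_j(z)}{2^jA_j(z)},\qquad\hat\rho_j(\delta)=\sum_{Z_j}w_\delta(z)\hat q_j(z),\qquad V_j(\delta)=\sum_{Z_j}\frac{b_zW_\delta(z)}{h_zA_j(z)},$$
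where $b_z=|z|^{-3}$. Since $\sum_zb_z<2$, (2.8) gives $V_j\le2/\epsilon_j$.

### 3.3. The Proposed Test

Let $\delta_1$ accept after one observation. Let $\delta_{j+1}$ minimize
$$\hat\rho_j(\delta)+\frac{\lambda_j}8V_j(\delta)-\lambda_j\sum_{Z_j}b_z\log A_\delta(z)\tag{3.1}$$
over $\mathcal D_{j^2}$. This is a convex problem over the mixtures of finitely many tests. The test that samples as long as $\mathcal D_{j^2}$ permits has $A_\delta>0$ on $Z_j$. Hence a minimizer exists and also has this property.

## 4. Asymptotic Optimality

No constant in this section depends on $K$.

### 4.1. Analysis of Regret Bayes Risk

**Proposition 4.1.** There are events $\Omega_j$ with $P(\Omega_j^c)\le C2^{-j}$ and variables $\xi_j\ge0$ with $E\xi_j\le C$ such that, on $\Omega_j$, all $\delta\in\mathcal D_{j^2}$ satisfy
$$|\hat\rho_j(\delta)-\rho(\delta)|\le\frac{\lambda_j}8V_j(\delta)+\frac12D(\delta)+\lambda_j\xi_j.$$

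**Proof:** Condition on the earlier blocks. Let $\mu_z$ be the mean of $Y_j(z)$, and let $t_z$ be the least $t\ge0$ with $|Y_j(z)-\mu_z|\le\sqrt{2\mu_zt}+t$. Bernstein's inequality gives $P(t_z>t)\le2e^{-t}$.

Put $y_z=t_zh_z/b_z$, and let $v_z$ be the summand of $V_j(\delta)$. Then
$$W_\delta|\hat q_j-q|\le\lambda_j\sqrt{2W_\delta q\,v_zy_z}+\lambda_j^2v_zy_z\le\lambda_jv_z\Big(\frac1{16}+\lambda_jy_z\Big)+8\lambda_jW_\delta q\,y_z.$$
Sum over $Z_j$ and use (2.9). The asserted inequality follows with
$$\Omega_j=\Big\{16C_1\lambda_j\sum_{Z_j}y_z\le1\Big\},\qquad\xi_j=8C_1\sum_{Z_j}e^{-\gamma_0|z|}y_z.$$
Since $Et_z\le2$ and $h_z/b_z$ grows polynomially, $E\xi_j\le C$. For large $j$, the event $\Omega_j$ holds whenever all $t_z\le j$. The latter fails with probability at most $2|Z_j|e^{-j}\le C2^{-j}$. □

### 4.2. An Upper Bound of Regret Bayes Risk

**Proposition 4.2.** $ED(\delta_{m+1})\le C\lambda_m$ for all $m\ge1$.

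**Proof:** By (2.2), (2.6) and (2.8),
$$D(\delta_{j+1})\le\theta_0+\sum_{Z_j}h_z,\tag{4.1}$$
which grows polynomially in $j$. So we may suppose $m$ is large. Put $T=\lceil m/\gamma_0\rceil$ and $j_0=\lceil\sqrt T\rceil\le m$. By Lemma 2.1(b), choose $\delta^\circ\in\mathcal D_T$ with $D(\delta^\circ)\le Ce^{-m}$.

Let $j_0\le j\le m$, so that $\delta^\circ\in\mathcal D_{j^2}$. The derivative of (3.1) at $\delta_{j+1}$ in the direction of $\delta^\circ$ is nonnegative. Therefore
$$\hat\rho_j(\delta_{j+1})+\frac{\lambda_j}8V_j(\delta_{j+1})+\lambda_j\sum_{Z_j}b_z\frac{A_{\delta^\circ}(z)}{A_{\delta_{j+1}}(z)}\le\hat\rho_j(\delta^\circ)+\frac{\lambda_j}8V_j(\delta^\circ)+2\lambda_j.$$
Now $W_{\delta^\circ}$ vanishes outside $Z_j$, and $A_{j+1}\ge A_{\delta_{j+1}}/2$. By (2.8), the sum on the left is at least $V_{j+1}(\delta^\circ)/2$. Applying Proposition 4.1 to both tests, we obtain on $\Omega_j$
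$$\frac{D(\delta_{j+1})}{\lambda_j}+V_{j+1}(\delta^\circ)\le\frac12V_j(\delta^\circ)+\frac{3D(\delta^\circ)}{\lambda_j}+4\xi_j+4.$$
Off $\Omega_j$, the left side is at most $C2^j$, by (4.1) and $V_{j+1}\le2/\epsilon_{j+1}$. Hence
$$\frac{ED(\delta_{j+1})}{\lambda_j}+EV_{j+1}(\delta^\circ)\le\frac12EV_j(\delta^\circ)+C.\tag{4.2}$$
Iteration gives $EV_m(\delta^\circ)\le C+2^{j_0-m}\cdot2/\epsilon_{j_0}$, which is bounded because $j_0=O(\sqrt m)$. Now use (4.2) with $j=m$. □

### 4.3. A Lower Bound

**Proposition 4.3.** $\mathcal T_n\ge\gamma\min(n^{1/2},c^{1/3}n^{2/3})$, with $\gamma$ independent of $c$.

**Proof:** Suppose a procedure has total regret at most $M<\infty$ for all priors. Under a point prior the minimum Bayes risk is $c$. So the expected total number of observations is at most $n+M/c$.

By the chain rule, the Kullback–Leibler divergence between the laws of all the data under the point priors at $\theta_0-h$ and $\theta_0+h$ is at most $Ch^2(n+M/c)$ for small $h$. Take $h=\gamma(n+M/c)^{-1/2}$ with $\gamma$ small. By Pinsker's inequality, the two error probabilities in each component sum to at least $1/2$. Thus $M\ge nh/4$. This gives $M\ge\gamma n^{1/2}$ if $M\le cn$, and $M^{3/2}\ge\gamma nc^{1/2}$ otherwise. □

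### 4.4. Rate of Convergence

A component of block $j$ has expected regret at most $ED(\delta_j)+\epsilon_j(cj^2+\theta_0)\le C2^{-j/2}$. We have proved the following.

**Theorem 4.1.** Assume (2.1), and fix $c>0$. There is a constant $C$ such that, for every $1\le K\le\infty$, the procedure of Section 3 satisfies
$$\sup_GD_n(G)\le Cn^{-1/2}\qquad\text{for all }n\ge1.$$
Moreover, $\gamma\sqrt n\le\mathcal T_n\le C\sqrt n$. In particular, no procedure has $\sup_GD_n(G)=o(n^{-1/2})$.

## 5. Small Sampling Cost

The constant in Theorem 4.1 depends on $c$. In this section the family is Poisson, $K=\infty$, $0<c\le1$, and constants depend only on $\theta_0$. The procedure may depend on $n$.

Put $\Lambda=\log(en/c)$, and call a quantity *negligible* if it is uniformly $O(e^{-\Lambda})$. Write $u=|\sqrt\theta-\sqrt{\theta_0}|$, so that $|\theta-\theta_0|\le C(u+u^2)$. Chernoff's bound and the inequality $s\log(s/\mu)-s+\mu\ge(\sqrt s-\sqrt\mu)^2$ give
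$$P_\theta\{\pm(\sqrt{S_k}-\sqrt{k\theta})\ge x\}\le e^{-x^2},\qquad x\ge0.\tag{5.1}$$

### 5.1. Reduction to a Low-Dimensional Class

Consider the test which takes $l=\lceil c^{-2/3}\rceil$ observations and rejects if $S_l<l\theta_0$. For every $\theta$, its risk is at most $cl+C(u+u^2)e^{-lu^2}\le C_0c^{1/3}$. In the proof of (2.5), replace immediate acceptance by this test, run on fresh observations. Then (2.5) holds with $C_0c^{1/3}$ in place of $\theta_0$.

For a large constant $B$, put $T=\lceil B\Lambda c^{-2/3}\rceil$ and define the band
$$\mathcal B=\{(k,s):k\le T,\ |\sqrt s-\sqrt{k\theta_0}|\le\sqrt{B\Lambda}\}.$$
Let $\mathcal E$ be the finite class of nonrandomized tests which have $N\le T$ and stop on leaving the band, accepting above it and rejecting below it.

By (5.1), wrong decisions outside the band cost at most $CTe^{-B\Lambda}$ in expectation, which is negligible. By the modified (2.5), $P(N>T)$ is negligible for tests of sufficiently small regret. Truncating such a test shows that $\min_{\mathcal E}D(G,\delta)$ is negligible.

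**Proposition 5.1.** There are known vectors $\mathbf x_\delta\in\mathbb R^d$, with $d\le C\Lambda^2$, and a bounded measurable function $\mathbf y(\theta)$ such that $R(\theta,\delta)-\mathbf x_\delta\cdot\mathbf y(\theta)$ is negligible, uniformly in $\theta$ and $\delta\in\mathcal E$.

**Proof:** Put $p_z(\theta)=P_\theta(S_k=s)$. Up to a negligible term, $R(\theta,\delta)-c$ is a linear combination, with known coefficients in $[0,1]$, of
$$p_z(\theta),\qquad(\theta-\theta_0)^+p_z(\theta),\qquad(\theta_0-\theta)^+p_z(\theta),\qquad z\in\mathcal B.$$
So it suffices to approximate all the $p_z$, within $C\tau/(1+\theta)$, from one space of dimension $O(\Lambda^2)$, where $\tau=e^{-\Lambda}/|\mathcal B|\ge e^{-C\Lambda}$.

Divide $\mathcal B$ into the $O(\Lambda)$ groups $2^j\le k<2^{j+1}$. Put $\varrho_j=B'\sqrt{\Lambda/2^j}$, with $B'$ a large constant. The groups with $4\varrho_j>\sqrt{\theta_0}$ have $k,s=O(\Lambda)$, so together they contain $O(\Lambda^2)$ states. We include their $p_z$ in the space.

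Consider any other group. For $u>\varrho_j$, (5.1) gives $(1+\theta)p_z(\theta)\le C(1+u^2)e^{-ku^2/4}\le C\tau$. For the remaining range write $\theta=\theta_0(1+v)^2$, so that
$$p_z(\theta)=p_z(\theta_0)\exp\{2s\log(1+v)-k\theta_0(2v+v^2)\}.$$
Here $s\le Ck$ and $|s-k\theta_0|\le C\sqrt{k\Lambda}$. On the complex disc $|v|\le2\varrho_j/\sqrt{\theta_0}\le1/2$, the exponent is therefore
$$2(s-k\theta_0)v+O(k|v|^2)=O(\Lambda).$$
By Cauchy's estimates, a Taylor polynomial in $v$ of degree $O(\Lambda)$ approximates $p_z$ within $\tau$ for $u\le\varrho_j$. Thus $O(\Lambda)$ functions $v^iI\{u\le\varrho_j\}$ serve the whole group. □

### 5.2. Estimation of the Risk

We construct an observable variable $Z$ whose mean is the risk, up to a constant not depending on $\delta$.

**(a) The case $n\ge c^{-2}$.** Let $J_k(x_1,\ldots,x_k)$ indicate that $\delta\in\mathcal E$ reaches stage $k$ and rejects there. Put
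$$\zeta_k=X_kJ_k(X_1,\ldots,X_{k-1},X_k-1),\qquad Z=cN-\theta_0J+\sum_k\zeta_k,$$
with $\zeta_k=0$ if $X_k=0$. Since $\zeta_k=0$ for $k>N$, $Z$ is observable. The identity $E_\theta[Xh(X-1)]=\theta E_\theta h(X)$ gives $EZ=R(G,\delta)-E(\theta_0-\Theta)^+$. It also gives $E_\theta[\sum_{l>k}\zeta_l\mid X_1,\ldots,X_k]\le\theta$, and hence
$$E_\theta\Big(\sum_k\zeta_k\Big)^2\le\theta E_\theta[(X_N+1)J]+2\theta^2E_\theta J.$$
Rejection requires $X_1\le x^*=(\sqrt{\theta_0}+\sqrt{B\Lambda})^2$, and $E_\theta\max_{2\le k\le T}X_k\le\log T+(e-1)\theta$. So the right side is at most $C\theta(\theta+\Lambda)P_\theta(X_1\le x^*)$. The same identity gives $\theta^iP_\theta(X_1\le x^*)\le(x^*+2)^i$ for $i=1,2$. Thus $EZ^2\le C\Lambda^2$.

**(b) The case $n<c^{-2}$.** Put $m=\lceil(c^2n)^{-1/3}\rceil\le T$, and first take $m$ observations. If $(m,S_m)\notin\mathcal B$, decide according to the side of the band and put $Z=0$. Otherwise run $\delta\in\mathcal E$ on fresh observations, obtaining $N$ and $J$. Then take $m$ more observations, with mean $\bar X$, make the decision $J$, and put
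$$Z=cN+(\bar X-\theta_0)J.$$

Let $\tilde G(d\theta)=P_\theta\{(m,S_m)\in\mathcal B\}G(d\theta)$. Then $EZ=R(\tilde G,\delta)-\int(\theta_0-\theta)^+d\tilde G$. Since $\tilde G\le G$, the regret of the whole test is at most
$$2cm+R(\tilde G,\delta)-\min_{\mathcal E}R(\tilde G,\cdot)\tag{5.2}$$
plus a negligible term. Finally, $cT\le C\Lambda/\sqrt m$ and $E_\theta(\bar X-\theta_0)^2\le C\{1+(u\sqrt m)^4\}/m$. By (5.1),
$$P_\theta\{(m,S_m)\in\mathcal B\}\le\exp\big(-[(u\sqrt m-\sqrt{B\Lambda})^+]^2\big).$$
Hence $EZ^2\le C\Lambda^2/m$.

### 5.3. Rate of Convergence

Choose the tests $\delta\in\mathcal E$ by the rule of Lemma 7.1, using the vectors of Proposition 5.1 with a constant coordinate appended. In case (a) take $\sigma=C\Lambda$. The total regret is then at most $C\Lambda^5\sqrt n$. In case (b) take $\sigma=C\Lambda/\sqrt m$. By (5.2), the total regret is at most
$$Ccmn+C\Lambda^5\sqrt{n/m}\le C\Lambda^5c^{1/3}n^{2/3}.$$
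In both cases the negligible errors are at most $\sigma/\sqrt n$, as the lemma requires. Together with Proposition 4.3, this proves the following.

**Theorem 5.1.** For the Poisson family with $K=\infty$, there are $\gamma,C>0$, depending only on $\theta_0$, such that for all $n\ge1$ and $0<c\le1$,
$$\gamma\le\frac{\mathcal T_n}{\min(n^{1/2},\,c^{1/3}n^{2/3})}\le C\log^5(en/c).$$

## 6. Tests Based on First-Stage Data

Let the family be Poisson and let $0<c<\theta_0$. If $c\ge\theta_0$, a second observation never pays and the problem is not sequential.

Suppose the present test must be chosen from $r$ observations on each of $n$ past components. Liang's information pattern is $r=1$. Let $\mathcal M_n(r,K)$ be the minimax expected regret over all priors. The past sums $S_r$ are sufficient. Constants may now depend on $\theta_0,c,r$ and $K$.

### 6.1. An Upper Bound

Choose a prior $\hat G$ whose distribution function for $S_r$ minimizes, within $n^{-1/2}$, the uniform distance to the empirical one. Let $\epsilon$ be the uniform distance between the distribution functions of $S_r$ under $\hat G$ and $G$. By the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), $E\epsilon\le Cn^{-1/2}$.

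Use a test $\hat\delta$ which minimizes $R(\hat G,\cdot)$ over $\mathcal D(T,U)$. Here $|w_\delta(k,s)|\le c+\theta_0+s$. Fix $0<\eta\le1/2$. Then (2.6), Lemma 7.2 and Jensen's inequality give
$$ED(G,\hat\delta)\le\min_{\mathcal D(T,U)}D+C_\eta TU^2\eta^{-U}n^{-\min\{1/2,\ r/(T(1+\eta)^2)\}}.\tag{6.1}$$

If $K<\infty$, take $T=K$ and $U=\lceil2\log n/\log\log n\rceil$. The first term is $O(1/n)$ by Lemma 2.1(b), and $\eta^{-U}=n^{o(1)}$. Since $\eta$ is arbitrary,
$$\mathcal M_n(r,K)\le n^{-\min(1/2,\,r/K)+o(1)}.\tag{6.2}$$
If $K=\infty$, take $\eta=1/2$, $U=\kappa T$ and $T=\lceil\gamma'\sqrt{\log n}\rceil$ with $\gamma'$ small. For large $n$ this gives
$$\mathcal M_n(r,\infty)\le\exp(-\gamma\sqrt{\log n}).\tag{6.3}$$

### 6.2. A Two-Point Prior

We use Le Cam's method. Suppose $D(G_+,\delta)+D(G_-,\delta)\ge\Delta$ for all nonrandomized tests, and hence for all tests. If the two laws of the past data are within total variation distance $1/2$, integration against their common part gives $\mathcal M_n\ge\Delta/4$. We allow $G_\pm$ to be measures of equal, bounded mass, since normalization costs only a constant factor.

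For example, take point masses at $\theta_0\pm\gamma n^{-1/2}$. After $X_1=0$, a test either pays for another observation or errs under one of the two priors. Thus
$$\mathcal M_n(r,K)\ge\gamma n^{-1/2}.\tag{6.4}$$

For sharper bounds we follow the history $1^j$, in which the first $j$ observations all equal 1. Put $G^{(j)}(d\theta)=(\theta e^{-\theta})^jG(d\theta)$. The *excess* of a way of proceeding after $1^j$ is its remaining risk minus the loss of immediate rejection, integrated against $G^{(j)}$.

Rejection has excess $0$, and acceptance has excess $\int(\theta_0-\theta)dG^{(j)}$. The *look-ahead rule* takes one more observation and accepts exactly when it is at least 2. Its excess is $\int g\,dG^{(j)}$, where
$$g(\theta)=c+(\theta_0-\theta)P_\theta(X_1\ge2).$$
If a test reaches $1^j$, its regret is at least its own excess there minus the excess of any available alternative.

Choose $\theta_1<1<\theta_2$ with $\theta_1e^{-\theta_1}=\theta_2e^{-\theta_2}=\phi$, and put
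$$\bar t=\frac{\theta_0-\theta_1}{\theta_2-\theta_0},\qquad g_2=-g(\theta_2),\qquad t^*=\frac{g(\theta_1)}{g_2}.$$
As $\theta_2\to\infty$, we have $\theta_1\to0$, $g_2\sim\theta_2$, $\theta_2\bar t\to\theta_0$ and $\theta_2t^*\to c$. Fix $\theta_2$ so large that $\theta_1<\theta_0<\theta_2$, $g_2>0$, $0<t^*<\bar t$, and Lemma 7.3 applies.

Let $\Gamma_t$ have mass 1 at $\theta_1$ and mass $t$ at $\theta_2$. Then
$$\Gamma_t^{(j)}=\phi^j\Gamma_t,\qquad\int(\theta_0-\theta)d\Gamma_t=(\bar t-t)(\theta_2-\theta_0),\qquad\int g\,d\Gamma_t=(t^*-t)g_2.\tag{6.5}$$

### 6.3. Lower Bounds

**Proposition 6.1.** Let $2r\le K<\infty$ and $b>0$, and put
$$\tau(b)=\frac{\log(1+b/K)}{2\log(1+b/(2r))}.$$
Then $\mathcal M_n(r,K)\ge\gamma_b(\log n)^{K+1}(n\log^4n)^{-\tau(b)}$ for large $n$.

**Proof:** Constants may depend on $b$. Let $\nu_d$ have density $be^{-b\theta}L_d(b\theta)$, where $L_d$ is the Laguerre polynomial of degree $d\ge2$. Its Laplace transform is
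$$\ell_d(v)=\frac b{v+b}\Big(\frac v{v+b}\Big)^d,$$
so its total mass is zero. We have $|L_d(x)|\le e^{x/2}$ for $x\ge0$ (Szegő (1975), (7.21.3)). Hence $|\nu_d|\le\mu$ for a fixed measure $\mu$ with density $C(1+\theta)^{-3}$. Put
$$G_\pm=\Gamma_t+\alpha\mu\pm\tfrac\alpha2\nu_d,$$
where $t$ is chosen so that $\int(\theta_0-\theta)\,d(\Gamma_t+\alpha\mu)^{(K)}=0$.

As $\alpha\to0$, we have $t\to\bar t$. By (6.5), the excess of acceptance at $1^j$ tends to 0, and that of the look-ahead rule tends to a negative limit. This holds for both priors, uniformly in $d$. So we can fix $\alpha>0$ such that a test stopping at some $1^j$ with $j<K$ has regret at least $\gamma$.

Any other test reaches $1^K$ and must decide there. Under one of the two priors, its regret is at least
$$\frac\alpha2\Big|\int(\theta_0-\theta)\theta^Ke^{-K\theta}d\nu_d\Big|=\frac\alpha2\big|\theta_0\ell_d^{(K)}(K)+\ell_d^{(K+1)}(K)\big|.$$
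The combination of derivatives on the right is $(1+b/K)^{-d}$ times a polynomial in $d$ of degree exactly $K+1$. For large $d$ we may therefore take $\Delta=\gamma d^{K+1}(1+b/K)^{-d}$.

It remains to compare the past data. Jensen's inequality for the gamma distribution gives $\int P_\theta(S_r=x)d\mu\ge\gamma(x+1)^{-3}$. The numbers $\pi_x=\int P_\theta(S_r=x)d\nu_d$ have generating function $\Pi(\omega)=\ell_d(r(1-\omega))$. If $|\omega|=1$ and $v=r(1-\omega)\ne0$, then $\operatorname{Re}(1/v)=1/(2r)$, so $|v/(v+b)|\le(1+b/(2r))^{-1}$.

By Parseval's identity, the $\chi^2$ divergence between the two laws of $S_r$ is at most
$$C\sum_x(x+1)^3\pi_x^2\le C\max_{|\omega|=1}(|\Pi|^2+|\Pi''|^2)\le Cd^4(1+b/(2r))^{-2d}.$$
Take $d=\lceil\log(C'n\log^4n)/\{2\log(1+b/(2r))\}\rceil$ with $C'$ large. The divergence is then at most $1/(2n)$ for large $n$. By Pinsker's inequality, the laws of the past data are within total variation distance $1/2$. Substituting $d$ in $\Delta$ completes the proof. □

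**Proposition 6.2.** $\mathcal M_n(r,\infty)\ge\exp(-C\sqrt{\log n})$ for large $n$.

**Proof:** Put $d=\lceil\log(2n)\rceil$. Let $\nu$ be the signed measure of Lemma 7.4(a), supported on $I=[\theta_2+1,\ \theta_2+1+d/(25r)]$. For a small constant $\alpha\le t^*/2$, put $\eta=\alpha/\|\nu\|$ and
$$G_\pm=\Gamma_{t^*\pm\eta}+\eta(|\nu|\mp\nu).$$
These positive measures have the same moments of orders $0,\ldots,d$. By Lemma 7.4(b), for large $n$ the laws of the past data are within total variation distance $n3^{-d}\le1/2$.

On $I$ we have $g<0$, $\theta^2e^{-\theta}\le1$, and $\theta e^{-\theta}\le\omega\phi$ for a constant $\omega<1$. Hence
$$\int_I\theta\,dG_\pm^{(j)}\le2\alpha(\omega\phi)^{j-1},\qquad j\ge1.\tag{6.6}$$

First consider $G_+$. By (6.5), the look-ahead rule at $1^j$ has excess at most $-\eta g_2\phi^j$. By (6.5) and (6.6), acceptance has excess at least
$$\phi^j\{(\bar t-t^*-\alpha)(\theta_2-\theta_0)-2\alpha/\phi\},$$
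which is nonnegative for small $\alpha$. So a test that stops at $1^j$ has regret at least $\eta g_2\phi^j$.

Next consider $G_-$. By Lemma 7.3 and (6.6), every way of continuing at $1^k$ has excess at least
$$\phi^k\{\eta g_2-2\alpha\omega^{k-1}/\phi\}.$$
Since $\eta\ge\alpha e^{-10\sqrt{rd}}$, this is at least $\eta g_2\phi^k/2$ for $k=\lceil C\sqrt d\rceil$ with $C$ large.

Every nonrandomized test either stops at some $1^j$ with $j\le k$ or continues at $1^k$. Thus we may take $\Delta=\eta g_2\phi^k/2\ge e^{-C\sqrt d}$. □

### 6.4. Rates of Convergence

Note that $\tau(b)\to r/K$ as $b\to0$, and that $\tau(b)=1/2$ when $K=2r$. Combining (6.2)–(6.4) with Propositions 6.1 and 6.2 gives the following.

**Theorem 6.1.** Consider the Poisson family with $0<c<\theta_0$, and fix $r\ge1$.

(a) For every finite $K$, $\ \mathcal M_n(r,K)=n^{-\min(1/2,\ r/K)+o(1)}$.

(b) For large $n$, $\ \mathcal M_n(r,2r)\ge\gamma n^{-1/2}(\log n)^{2r-1}$.

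(c) For large $n$, $\ \exp(-C\sqrt{\log n})\le\mathcal M_n(r,\infty)\le\exp(-\gamma\sqrt{\log n})$.

## 7. Lemmas

Lemma 7.1 is a standard elimination argument; compare Awerbuch and Kleinberg (2008) and Lattimore, Szepesvári and Weisz (2020).

**Lemma 7.1.** Let $\mathcal E$ be finite, with known vectors $\mathbf x_\delta\in\mathbb R^d$. Suppose each use of $\delta$ yields a fresh draw from a law with mean $\mu_\delta$ and second moment at most $\sigma^2$. Suppose also that $|\mu_\delta-\mathbf x_\delta\cdot\mathbf y|\le\sigma/\sqrt n$ for all $\delta$ and some unknown $\mathbf y$. Then there is a selection rule with
$$E\sum_{i=1}^n(\mu_{\delta_i}-\min\mu)\le C\sigma d^{3/2}\sqrt{n\log(en)}.$$

**Proof:** We may assume $d\le n$. In round $l=0,1,\ldots$, choose among the surviving vectors a basis of their span with maximal volume. By Cramer's rule, every surviving vector has coordinates in $[-1,1]$. Pad the basis by repetition to $d$ members, and use each member $2^l$ times.

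The median-of-means estimator (Lugosi and Mendelson (2019)) estimates each of their means within $C\sigma\sqrt{\log(en)/2^l}$, with failure probability at most $(en)^{-2}$. When $2^l=O(\log(en))$, the estimate 0 serves instead. Taking linear combinations estimates every surviving mean within
$$e_l=Cd\sigma\sqrt{\log(en)/2^l}.$$
Discard the members whose estimate exceeds the smallest by more than $2e_l$.

With probability at least $1-1/n$, all estimates in completed rounds are this accurate. Then a best member always survives, and each use in round $l$ has regret at most $Ce_l$. Every round begun has $d2^l\le2n$. Summing $Cd2^le_l$ gives the bound, and the exceptional event contributes at most $2\sigma$. □

**Lemma 7.2.** In the Poisson family, suppose the distribution functions of $S_r$ under $G$ and $G'$ differ by at most $\epsilon\le1$. Then, for $0<\eta\le1/2$,
$$|q_G(k,s)-q_{G'}(k,s)|\le(2+4r)\,\eta^{-s-1}\epsilon^{\min\{1,\ 2r/(k(1+\eta)^2)\}}.$$

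**Proof:** Put $\ell(v)=\int e^{-v\theta}d(G-G')$. The difference to be bounded is the coefficient of $x^s$ in $\ell(k(1-x))$. The function $\Phi(w)=\ell(r/w)/(1+w)$ is analytic and bounded by 2 for $\operatorname{Re}w>0$.

If $\operatorname{Re}w\ge(1+\eta)/2$, then $x=1-1/w$ satisfies $1-|x|^2\ge\eta/|w|^2$. Summation by parts gives
$$|\ell(r/w)|\le\epsilon|1-x|/(1-|x|)\le2\epsilon|w|/\eta.$$
So $|\Phi|\le2\epsilon/\eta$ on this half-plane. By the three-lines theorem,
$$|\Phi(w)|\le(2/\eta)\,\epsilon^{\min\{1,\ 2\operatorname{Re}w/(1+\eta)\}},\qquad\operatorname{Re}w>0.$$
For $|x|=\eta$, the point $w=r/(k(1-x))$ has $\operatorname{Re}w\ge r/(k(1+\eta))$ and $|w|\le2r$. Apply Cauchy's estimate on this circle. □

**Lemma 7.3.** In the notation of Section 6.2, let $\psi(t)$ be the infimum of the excess, integrated against $\Gamma_t$, over all rules taking at least one observation. If $\theta_2$ is large, then $\psi(t)=(t^*-t)g_2$ for $t^*/2\le t\le t^*$.

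**Proof:** An observation $x$ changes $\Gamma_t$ into $f(x|\theta_1)\Gamma_{t'}$, where $t'=t(\theta_2/\theta_1)^{x-1}$. Under $\Gamma_{t'}$, rejection costs $t'(\theta_2-\theta_0)$, acceptance costs $\theta_0-\theta_1$, and continuation costs at least $c(1+t')$.

If $x=0$, rejection costs at most $\theta_0\theta_1/\theta_2$, so it is optimal for large $\theta_2$. If $x\ge2$, then $t'\ge t^*\theta_2/(2\theta_1)\to\infty$, so acceptance is optimal. If $x=1$, then $t'=t<\bar t$, so rejection is better than acceptance. Therefore
$$\psi(t)=(t^*-t)g_2+\phi\min\{0,\psi(t)\}.$$
Since $\psi(t)$ is finite, $t\le t^*$ and $\phi<1$, this forces $\psi(t)\ge0$, and the result follows. □

**Lemma 7.4.** (a) There is a signed measure $\nu$ on $[\theta_2+1,\ \theta_2+1+d/(25r)]$ such that $\int\theta^id\nu=\theta_2^i$ for $0\le i\le d$, and whose total variation satisfies $1\le\|\nu\|\le e^{10\sqrt{rd}}$.

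(b) If two priors on $(0,d/(20r)]$ have the same first $d$ moments, their Poisson mixture laws for $S_r$ are within total variation distance $3^{-d}$.

**Proof:** (a) Transfer the Chebyshev polynomial $T_d$ to the interval. Put on its $d+1$ extremal points the Lagrange weights for evaluation at $\theta_2$. These weights sum to 1 and alternate in sign. Hence $\|\nu\|=T_d(1+50r/d)\le e^{10\sqrt{rd}}$, because $T_d(1+y)\le e^{d\sqrt{2y}}$.

(b) Expand $e^{-r\theta}(r\theta)^x/x!$ in powers of $\theta$. Terms of degree at most $d$ cancel. Summing absolute values over $x$ gives at most $2\sum_{l>d}(d/10)^l/l!\le2\sum_{l>d}3^{-l}=3^{-d}$. □

## 8. Examples

**Example 1.** *(The negative binomial distribution.)* With shape $\alpha>0$, we have $a(x-1)/a(x)=x/(x+\alpha-1)\le\max(1,1/\alpha)$. So (2.1) holds with $p=0$, and Theorem 4.1 applies to all priors on $(0,1)$ and all horizons. We have not determined the analogues of Theorems 5.1 and 6.1 for this family.

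**Example 2.** *(The Poisson distribution.)* Here $a(x-1)/a(x)=x$, so (2.1) holds with $p=1$. For fixed $0<c<\theta_0$, the best uniform regret after $n$ components is as follows.

| Horizon | First observations only | All observations taken |
|---|---|---|
| $K=2$ | $n^{-1/2+o(1)}$, and at least $\gamma n^{-1/2}\log n$ | order $n^{-1/2}$ |
| $3\le K<\infty$ | $n^{-1/K+o(1)}$ | order $n^{-1/2}$ |
| $K=\infty$ | between $e^{-C\sqrt{\log n}}$ and $e^{-\gamma\sqrt{\log n}}$ | order $n^{-1/2}$ |

Thus two stages, the case treated by Liang (1998), is the longest horizon at which first-stage data attain the optimal exponent under linear loss.
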